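\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\M}{\widehat{K}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\cp}{\boldsymbol{R}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\byz}{\textbf{\textit{Byz}}}
\newcommand{\IS}{\textbf{\textit{IS}}}

\title{Separating Communication Patterns and Action Models\\
by Symmetry and Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why can a finite action model not describe a message that carries all its
sender knows and that may get lost? Because it runs out of actions.
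Casta\~neda, van Ditmarsch, Rosenblueth, and Vel\'azquez showed in 2023 that
communication patterns and finite action models are incomparable in update
expressivity on epistemic models. We give a short proof of their theorem. One
direction follows from the symmetry of a model with two worlds. The other is the
pigeonhole principle, applied to a variant of the consecutive numbers riddle; it
uses nothing about the action model except its size. The proof works whenever
there are at least two agents and at least one propositional variable, and
neither assumption can be dropped.
\end{abstract}

\section{Introduction}

An action model \cite{bms} describes an update by saying what may happen and who
can tell the difference. A communication pattern \cite{vcr,cpl} only says who
may hear from whom, each message being everything that its sender knows.
Casta\~neda, van Ditmarsch, Rosenblueth, and Vel\'azquez \cite[Sect.~4]{cdrv}
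proved that neither mechanism subsumes the other: each defines an update of
epistemic models that the other cannot reproduce up to bisimilarity.

The difficult part is to find a pattern that no finite action model reproduces
when there are only finitely many variables. The proof in \cite{cdrv}, the only
earlier one known to us, uses the immediate snapshot pattern. It shows that
iterating this pattern on a square gives circular chains, determines the shape
that an equivalent action model would have, and chooses a number of iterations
from the modal depth of the preconditions. It then uses bounded bisimulations to
find unwanted links, and compares lengths of paths. We replace these steps by
one short induction and the pigeonhole principle. An action model with $m$
actions splits an equivalence class into at most $m$ classes, whereas one
message can split it into arbitrarily many. So it suffices to give models in
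which formulas tell the pieces apart.

The idea that different messages need different actions is not new.
Vel\'azquez, Casta\~neda, and Rosenblueth \cite[Sect.~2]{vcr} explain that the
action model for a message that may get lost grows with the number of inputs of
the sender. Baltag and Smets \cite[footnote~6]{bs} remark that sharing an
arbitrary natural number calls for infinitely many events. For infinitely many
variables, \cite{cdrv} has a second, short proof, with the pattern that we use,
in which one action is executed in two indistinguishable worlds. In distributed
computing, Toyos-Marfurt and Kuznetsov \cite[Sect.~5]{tk} bound the number of
messages needed to reproduce immediate snapshot up to isomorphism by a colouring
argument. These arguments either have an unbounded supply of atomic facts or
compare structures up to isomorphism. What we add is a model in which the count
survives bisimulation with a \emph{single} variable. It comes from the
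consecutive numbers riddle (see \cite{del}), from which we also take the device
of defining a number by its distance from zero.

Sect.~\ref{sec.logic} fixes the definitions, and Sect.~\ref{sec.inc} contains
the entire proof of incomparability. Sect.~\ref{sec.is}, which that proof does
not need, applies the same count to immediate snapshot for two agents. We do not
treat the separate results of \cite{cdrv} on interpreted systems and
history-based semantics.

\section{The two logics and their updates} \label{sec.logic}

The setting is that of \cite{cdrv}.

\subsection{Language}

Let $A$ be a finite set of agents and $P$ a finite or countably infinite set of
variables, each of which is a \emph{local variable} of one agent. The language
$\lang^-$ is built from $P$ with $\neg$, $\wedge$, and distributed knowledge
$D_B$ for $B \subseteq A$. We abbreviate $D_{\{c\}}$ to $K_c$ and
$\neg K_c \neg$ to $\M_c$. \emph{Communication pattern logic} extends $\lang^-$
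with modalities for communication patterns, and \emph{action model logic}
extends it with modalities for action models.

\subsection{Structures}

\begin{definition}[Epistemic model]
An \emph{epistemic model} $M=(W,\sim,L)$ has a set $W$ of worlds, an equivalence
relation $\sim_c$ on $W$ for each agent $c$, and a set $L(w) \subseteq P$ of
true variables for each world $w$. It must be \emph{local}: worlds related by
$\sim_c$ agree on the local variables of $c$. We put
${\sim_B} := \bigcap_{c \in B} {\sim_c}$.
\end{definition}

\begin{definition}[Communication pattern]
A \emph{communication pattern} $\cp$ is a set of reflexive relations on $A$,
called \emph{communication graphs}. In graph $R$, agent $c$ hears from the
agents in $Rc := \{d \mid (d,c) \in R\}$. The model $M \odot \cp$ has domain
$W \times \cp$, world $(w,R)$ has the valuation of $w$, and
\[ (w,R) \sim_c (w',R') \quad\text{iff}\quad
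   Rc = R'c \text{ and } w \sim_{Rc} w'. \]
\end{definition}

\begin{definition}[Action model]
An \emph{action model} $\U=(E,\sim,\pre)$ has a finite set $E$ of actions, an
equivalence relation $\sim_c$ on $E$ for each agent $c$, and a precondition
$\pre(e) \in \lang^-$ for each action $e$. The model $M \otimes \U$ has domain
$\{(w,e) \mid M,w \models \pre(e)\}$, world $(w,e)$ has the valuation of $w$,
and
\[ (w,e) \sim_c (w',e') \quad\text{iff}\quad
   w \sim_c w' \text{ and } e \sim_c e'. \]
\end{definition}

\subsection{Semantics}

A variable is true at $w$ if it is in $L(w)$, the connectives are classical, and
$D_B\phi$ is true at $w$ if $\phi$ is true at every $v \sim_B w$. A
\emph{collective bisimulation} is a relation $Z$ between the worlds of two
models such that, whenever $wZw'$, the valuations of $w$ and $w'$ are equal and,
for each nonempty $B \subseteq A$, every $v \sim_B w$ has some $v' \sim_B w'$
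with $vZv'$, and vice versa. Worlds related by such a $Z$ are \emph{bisimilar}.
The only background fact that we use is that bisimilar worlds satisfy the same
formulas built from variables, $\neg$, $\wedge$, and the $K_c$ \cite{brv}.

\begin{definition}[Update expressivity]
An \emph{update} is given by a pattern $\cp$ with a set of points
$S \subseteq \cp$, or by an action model $\U$ with a set of points
$T \subseteq E$. Its \emph{outcomes} at $(M,w)$ are the worlds $(w,R)$ of
$M \odot \cp$ with $R \in S$, respectively the worlds $(w,e)$ of $M \otimes \U$
with $e \in T$. Two updates are \emph{update equivalent} if, at every $(M,w)$,
each outcome of either is bisimilar to an outcome of the other. A logic is
\emph{at least as update expressive} as a second logic if it has an update
equivalent counterpart for each update of the second. Two logics are
\emph{incomparable} if this fails in both directions.
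\end{definition}

Our two separating updates have an outcome at every pointed model, and both
work with a single point as well as with all points. The result therefore rests
neither on failing preconditions nor on a convention about points.

\section{The two logics are incomparable} \label{sec.inc}

Assume that $|A| \geq 2$ and $P \neq \emptyset$. Fix a variable $p$, let $b$ be
the agent to whom it is local, and let $a$ be another agent. All other variables
are false throughout the models below.

We first use that a communication pattern takes no notice of the valuation.

\begin{proposition} \label{prop.sym}
There is an always executable action model that is not update equivalent to any
communication pattern.
\end{proposition}

\begin{proof}
Let $\V$ have actions $e$ and $f$, with $\pre(e)=p$ and $\pre(f)=\top$, which
all agents except $b$ can distinguish. Its set of points is $\{f\}$ or
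$\{e,f\}$. Let $M$ have worlds $u$ and $v$, which only $b$ can distinguish, with
$p$ true at $u$ only. For agents $a$ and $b$, the model $M \otimes \V$ is
\begin{center}
\begin{tikzpicture}
\node (ue) at (0,0) {$(u,e)$};
\node (uf) at (2.5,0) {$(u,f)$};
\node (vf) at (5,0) {$(v,f)$};
\draw (ue) -- node[above] {$b$} (uf);
\draw (uf) -- node[above] {$a$} (vf);
\end{tikzpicture}
\end{center}
Here $\M_b K_a p$ is true at $(u,f)$, while $K_a \neg p$, and hence
$\M_b K_a \neg p$, is true nowhere.

An update equivalent pattern $\cp$ would have a point $R$ such that $(u,R)$
satisfies $\M_b K_a p$. Exchanging $u$ and $v$ preserves all relations of $M$,
hence all relations of $M \odot \cp$, and reverses the value of $p$. So the
outcome $(v,R)$ satisfies $\M_b K_a \neg p$, and is bisimilar to no world of
$M \otimes \V$. This is a contradiction.
\end{proof}

For the other direction, let $I$ be the identity on $A$ and
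$R^{ab} := I \cup \{(a,b)\}$. In the Byzantine attack pattern
$\byz := \{I,R^{ab}\}$ of \cite{vcr,cdrv}, agent $a$ sends $b$ a message and
does not learn whether it arrives. We execute it when $a$ holds a number and $b$
holds the same number, the next number, or a blank $*$. The blank never goes
with $a$ holding zero.

\begin{definition}[Consecutive numbers with a blank]
For $N \geq 1$, the model $M_N$ has domain
\[ \{ (i,j) \mid 0 \leq i \leq N,\ j \in \{i,\,i+1,\,*\} \}
   \setminus \{(0,*)\}. \]
Worlds are related by $\sim_a$ iff they have the same first coordinate, and by
$\sim_b$ iff they have the same second coordinate. Other agents have the
universal relation. Variable $p$ is true at $(i,j)$ iff $j=*$.
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.7cm,y=1.6cm]
\node (n00) at (0,0) {$0,0$};
\node (n01) at (1,0) {$0,1$};
\node (n11) at (2,0) {$1,1$};
\node (n12) at (3,0) {$1,2$};
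\node (n22) at (4,0) {$2,2$};
\node (n23) at (5,0) {$2,3$};
\node (n33) at (6,0) {$3,3$};
\node (n34) at (7,0) {$3,4$};
\node (s1) at (2.5,1) {$1,*$};
\node (s2) at (4.5,1) {$2,*$};
\node (s3) at (6.5,1) {$3,*$};
\foreach \s/\t in {n00/n01,n11/n12,n22/n23,n33/n34}
  \draw (\s) -- node[below] {$a$} (\t);
\foreach \s/\t in {n01/n11,n12/n22,n23/n33}
  \draw (\s) -- node[below] {$b$} (\t);
\foreach \s/\t in {s1/n11,s2/n22,s3/n33}
  \draw (\s) -- node[left] {$a$} (\t);
\foreach \s/\t in {s1/n12,s2/n23,s3/n34}
  \draw (\s) -- node[right] {$a$} (\t);
\foreach \s/\t in {s1/s2,s2/s3}
  \draw (\s) -- node[above] {$b$} (\t);
\end{tikzpicture}
\caption{The model $M_3$. Variable $p$ is true exactly in the top row.}
\label{fig.model}
\end{figure}

The model is local, and its $p$-worlds form a single class for $b$
(Fig.~\ref{fig.model}). We write $(i,j,R)$ for $((i,j),R)$ and call $i$ the
\emph{number} of this world. No variable records the number, but the following
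formulas do:
\[ \phi_0 := K_a \neg p, \qquad
   \phi_{n+1} := \M_a (\neg p \wedge \M_b \phi_n). \]

\begin{lemma} \label{lem.number}
In $M_N \odot \byz$, formula $\phi_n$ is true at a world with number $i$ iff
$i \leq n$.
\end{lemma}

\begin{proof}
Since $Ia = R^{ab}a = \{a\}$, two worlds are related by $\sim_a$ iff they have
the same number. We use induction on $n$. The case $n=0$ holds because zero is
the only number that does not occur with the blank.

Let $\phi_{n+1}$ be true at a world with number $i$. Then there are worlds
$(i,j,R) \sim_b (i',j,R')$ with $j \neq *$ and with $\phi_n$ true at the second.
By induction $i' \leq n$, so $i \leq j \leq i'+1 \leq n+1$.

Conversely, let $i \leq n+1$. Each world with number $i$ is related by $\sim_a$
to the $\neg p$-world $(i,i,I)$. That world is related by $\sim_b$ to a world
with number at most $n$: itself if $i=0$, and $(i-1,i,I)$ otherwise. By
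induction $\phi_n$ is true there.
\end{proof}

\begin{proposition} \label{prop.count}
If $\U$ has fewer than $N$ actions, then one of the worlds
$x_i := (i,*,R^{ab})$ of $M_N \odot \byz$, where $1 \leq i \leq N$, is bisimilar
to no world of $M_N \otimes \U$. Consequently $\byz$, with $R^{ab}$ among its
points, is not update equivalent to any action model.
\end{proposition}

\begin{proof}
Suppose that each $x_i$ is bisimilar to a world $y_i = (w_i,e_i)$ of
$M_N \otimes \U$. By the pigeonhole principle, $e_i = e_k$ for some $i<k$. Both
$w_i$ and $w_k$ satisfy $p$, so $w_i \sim_b w_k$. Hence $y_i \sim_b y_k$.

By Lemma~\ref{lem.number}, $x_i$ satisfies $\phi_i$. As $a \in R^{ab}b$, all
worlds related to $x_k$ by $\sim_b$ have number $k$, so by the same lemma $x_k$
satisfies $K_b \neg\phi_i$. Thus $y_i$ satisfies $\phi_i$ and $y_k$ satisfies
$K_b \neg\phi_i$, which contradicts $y_i \sim_b y_k$.

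For the last claim, given an action model with $m$ actions, take $N=m+1$.
\end{proof}

Props.~\ref{prop.sym} and \ref{prop.count} together give the theorem of
\cite{cdrv}.

\begin{corollary}
If $|A| \geq 2$ and $P \neq \emptyset$, then communication pattern logic and
action model logic are incomparable, already on finite epistemic models.
\end{corollary}

Both assumptions are necessary. With one agent the only communication graph is
$I$, and without variables all worlds are bisimilar. In either case each outcome
of a pattern is bisimilar to the world that it came from, so that a single
action with trivial precondition reproduces it.

\section{Counting actions for immediate snapshot} \label{sec.is}

Let now $A=\{a,b\}$, with $p$ as before. The separating pattern of \cite{cdrv}
for finitely many variables is $\IS := \{R^{ab},U,R^{ba}\}$, where
$U := A \times A$ and $R^{ba} := I \cup \{(b,a)\}$. The models $M_N$ serve for
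this pattern too.

\begin{proposition}
The pattern $\IS$, with $R^{ab}$ among its points, is not update equivalent to
any action model.
\end{proposition}

\begin{proof}
Put $\psi_0 := K_aK_bK_a\neg p$ and
$\psi_{n+1} := \M_a(\neg p \wedge \M_b\psi_n)$. We show by induction that, in
$M_N \odot \IS$:
\begin{enumerate}
\item[(1)] $\psi_n$ is false at every world with number greater than $n$;
\item[(2)] $\psi_{3i}$ is true at every world $(i,j,R^{ab})$.
\end{enumerate}

For (1) with $n=0$, let $i \geq 1$. For $R \in \{U,R^{ba}\}$ there is a path
\[ (i,j,R) \sim_a (i,j,U) \sim_b (i,j,R^{ab}) \sim_a (i,*,R^{ab}), \]
and for $R=R^{ab}$ its last link suffices, by reflexivity. So $\psi_0$ is false
at $(i,j,R)$. The induction step is the second paragraph of the proof of
Lemma~\ref{lem.number}, which only uses that $\sim_a$ preserves the first
coordinate and $\sim_b$ the second.

For (2) with $i=0$, start at $(0,j,R^{ab})$. An $a$-link preserves the number
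and the graph $R^{ab}$. A subsequent $b$-link preserves the number, since $b$
hears from $a$, and so does a final $a$-link. As $p$ is false at number zero,
$\psi_0$ is true. For $i \geq 1$, put $w=(i,i)$ and $w'=(i-1,i)$. In the path
\[ (i,j,R^{ab}) \sim_a (w,R^{ab}) \sim_b (w,U) \sim_a (w,R^{ba})
   \sim_b (w',R^{ba}) \sim_a (w',U) \sim_b (w',R^{ab}), \]
all worlds after the first satisfy $\neg p$, and the last satisfies
$\psi_{3i-3}$ by induction. So the first satisfies $\psi_{3i}$.

Suppose that $\U$ is update equivalent to $\IS$ and has $m$ actions, and take
$N=4^m$. For each of the $m+1$ numbers $i \in \{1,4,\dots,4^m\}$, the outcome
$x_i := (i,*,R^{ab})$ is bisimilar to a world $y_i$ of $M_N \otimes \U$. Two of
these, $y_i$ and $y_k$ with $k \geq 4i$, have the same action. Both satisfy $p$,
so $y_i \sim_b y_k$. Now $x_i$ satisfies $\psi_{3i}$ by (2). All worlds related
to $x_k$ by $\sim_b$ have number $k>3i$, so $x_k$ satisfies $K_b\neg\psi_{3i}$
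by (1). The same then holds for $y_i$ and $y_k$, a contradiction.
\end{proof}

\section{Conclusions and further research}

Given two agents and a variable, incomparability has two elementary causes:
communication patterns preserve the symmetries of the underlying frame, and a
finite action model splits a class into a bounded number of pieces. The proof of
Prop.~\ref{prop.count} never inspects a precondition. It therefore remains valid
for preconditions with common knowledge or fixpoints, and even when each action
is assigned an arbitrary set of worlds in which it can be executed. It also
gives a lower bound for action models made for one input: on $M_N$, which has
$3N+2$ worlds, reproducing $\byz$ takes at least $N$ actions. We have not
determined which communication patterns do have an update equivalent action
model when $P$ is finite.

\end{document}
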